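# HIGH-ORDER ACCURACY BY RULE DELETION: THE OPTIMAL FUZZY LOGIC CONTROLLER FOR SMOOTH LAWS WITHOUT CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report studies what can be gained by deleting rules from the optimal fuzzy logic controller (FLC) of Wang and Mendel, which turns each of $N$ data pairs into one Gaussian rule. The data are exact values of an $n$-input control law on a uniform grid that covers a neighborhood of the compact input set. The gradient of the law is assumed not to vanish on that set. With all rules kept and a small common width, the error is in general at least of order $N^{-2/n}$. It is proven that, for a suitable common width, a subset of the same rules has error $O((\log N/N)^{s/n})$ if the law is of class $C^s$ with $s>2$, and $O(\exp(-cN^{1/(n+1)}))$ if the law is analytic. No rule is moved, weighted or trained. For rule deletion in the worst case, the first bound is shown to be optimal apart from its logarithmic factor, and the exponent $1/(n+1)$ in the second is shown to be exact. The results are finally applied to a control law for the ball and beam system.

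## 1 INTRODUCTION

Wang and Mendel [14] proved that Gaussian FLC's are universal approximators and gave two ways to design one from data. Their *optimal FLC* turns every pair $(y,g(y))$ into the rule "IF $x$ is near $y$, THEN the output is near $g(y)$." Each rule is a correct statement about the control law $g$, but there are many rules. Their *back-propagation FLC* has fewer rules, but its parameters are trained, so its rules need no longer be correct individually.

These two designs suggest a question which does not seem to have been asked: "How accurate can the optimal FLC become if we may only delete rules?" All the rules are correct, so one might expect deletion to do little but lose information.

We show that deletion can raise the order of approximation without limit. Suppose that the $N$ inputs form a uniform grid in a neighborhood of a compact set $U\subset R^n$, and that $\nabla g\ne0$ on $U$. The complete rule base is in general limited to second order, that is, to an error of order $N^{-2/n}$. A suitable subset, with a suitable common width, has error at most

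$$C(\log N/N)^{s/n}\quad\text{for } g\in C^s,\ s>2,\qquad\quad C\exp(-cN^{1/(n+1)})\quad\text{for analytic } g.$$

In the worst case, no choice of subset and width improves either of the exponents $s/n$ and $1/(n+1)$.

The mechanism can be seen for $g(x)=e^x$. An evenly weighted local average of this function is too large. However, for every $\sigma$,

$$\int (e^y-e^x)\,e^{-(y-x)^2/2\sigma^2}\,e^{-y/2}\,dy=0,$$

so the error disappears if rules occur with density proportional to $e^{-y/2}$. We construct a density which does the same for a general law, up to a very small remainder. We then imitate this density by keeping or deleting each grid rule.

The optimal FLC is the Nadaraya–Watson estimator [12,16]. Second-order accuracy is familiar both for this estimator [5] and for fuzzy systems with sampled consequents [17]. Its bias has been reduced by attaching real weights to the data [4,9] or by moving the data [1]. The leading term of our density makes the classical bias formula [5] vanish, as in the theory of moment matching priors [6]. Earlier work on selection refits the consequents [15], searches for good subsets empirically [11], or seeks a subset which reproduces the complete estimator [18]. We know of no earlier theorem in which deletion alone raises the order.

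Two of our tools are borrowed. The estimates of Section 3 follow the shrinking-domain method for analytic WKB expansions [13]. The selection in Section 4 is a sigma-delta quantization [2], and for $n=1$ its recursion is Güntürk's [7]. Güntürk and Li [8] used sigma-delta quantization to build approximating networks with one-bit coefficients. We add a slicing of the grid into slightly tilted layers, which makes use of the oversampling in all $n$ directions and gives the exact exponent.

Section 2 defines the problem and treats the complete rule base. Section 3 constructs the density. Section 4 selects the rules and proves the upper bounds. Section 5 proves the lower bounds. Section 6 treats the ball and beam system, and conclusions are drawn in Section 7.

## 2 DESCRIPTION OF THE PRUNED FUZZY LOGIC CONTROLLER

Let $\Omega\subset R^n$ be bounded and open, let $U\subset\Omega$ be compact, and let $g:\Omega\to R$ be bounded. The data are the values of $g$ on $X_h=hZ^n\cap\Omega$. Throughout, $h$ is sufficiently small, and $N=|X_h|$ is of order $h^{-n}$. We write

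$$G(x)=(2\pi\sigma^2)^{-n/2}\exp(-|x|^2/2\sigma^2).$$

**Definition 1:** For a nonempty $S\subset X_h$ and $\sigma>0$, the *pruned FLC* is

$$Tg(x)=T_{S,\sigma}g(x)=\frac{\sum_{y\in S}g(y)G(y-x)}{\sum_{y\in S}G(y-x)}.\tag{1}$$

Its best possible error is

$$E_h(g)=\inf_{S,\sigma}\ \sup_{x\in U}|T_{S,\sigma}g(x)-g(x)|.$$

The choice $S=X_h$ gives the optimal FLC of [14]. The letters $c,C$ denote positive constants, independent of $h$, which may change from line to line. The symbol $\partial^m$ denotes any partial derivative of order $m$, and $C^s$ is the usual Hölder class.

**LEMMA 1:** Let $g$ be of class $C^2$, and suppose that $\nabla g(x_0)\neq0$ and $\Delta g(x_0)\ne0$ at an interior point $x_0$ of $U$. There is a $\sigma_0>0$ such that the complete rule base has error at least $ch^2$ on $U$ for every $\sigma\le\sigma_0$.

**Proof:** Let $y_0$ be a grid point nearest to $x_0$. First suppose that $\sigma\le\theta h$. Take $x$ at distance $h/4$ from $y_0$ in the direction of $\nabla g(y_0)$. Then $g(x)-g(y_0)\ge ch$, whereas

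$$|Tg(x)-g(y_0)|\le Ch\sum_{k\in Z^n}|k|e^{-|k|^2/4\theta^2}.$$

For a small fixed $\theta$, the error is therefore at least $ch/2$.

Now suppose that $\sigma\ge\theta h$. At $x=y_0$, the normalized weights on the whole lattice have mean $y_0$, Gaussian tails, and covariance $vI$ with $v\ge c\sigma^2$. The points outside $\Omega$ contribute $O(e^{-c/\sigma^2})$. Taylor's formula gives $Tg(y_0)-g(y_0)=\frac v2\Delta g(y_0)+o(\sigma^2)$ as $\sigma\to0$. Q.E.D.

## 3 DESIGN OF A RULE DENSITY

Assume that $g$ is of class $C^2$ and that $\nabla g\ne0$ on $U$. Fix compact sets $V,W$ with $U\subset V\subset W\subset\Omega$, each set lying in the interior of the next, such that $\nabla g\ne0$ on $W$. Fix a bound $A$. A small $\eta>0$ is chosen below.

**Definition 2:** Let $0<r\le1$. A function $q$ is *$r$-admissible* if:

(a) it is holomorphic in the complex $r$-neighborhood of $W$ and real at real points;

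(b) its derivatives of orders $0,1,2$ are bounded there by $A$; and

(c) $\|q-g\|_{C^2(W)}\le\eta$.

The constants below may depend on $g$ and $A$, but not on $q$ or $r$.

We first cover $V$ by tubes of gradient lines. Along $\dot x=2\nabla g$, the function $g$ increases at a rate bounded below while $x\in W$. Hence each $a\in V$ lies on an embedded trajectory $\gamma:[-t_0,t_0]\to\operatorname{int}W$ whose ends are outside $V$. Let $u\in R^{n-1}$ be Cartesian coordinates on the normal hyperplane at $\gamma(0)$, with origin at that point. Let $\Psi(t,u)$ be the point reached from $u$ in time $t$ under the flow of $2\nabla q$. For small $\beta$ and $\eta$:

1) $\Psi$ embeds the cylinder $\{|t|\le t_0+\beta,\ |u|\le4\beta\}$ in $\operatorname{int}W$, with $D\Psi$ and its inverse bounded;

2) the ends $\Psi(\pm t_0,u)$, $|u|\le4\beta$, lie outside $V$; and

3) the *core* $\Psi(|t|<t_0,\ |u|<\beta)$ contains a ball about $a$ which does not depend on $q$.

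Indeed, these properties hold for $q=g$ and persist under small $C^1$ perturbations of the flow. We call $\Psi(|t|\le t_0,\ |u|\le4\beta)$ a *tube*. Choose finitely many tubes whose balls cover $V$, and fix an $\eta$ which serves for all of them. If $n=1$, the variable $u$ is absent and the function $\chi$ below equals $1$.

Apply Gronwall's inequality to the flow and its variational equation. It shows that $\Psi$ extends holomorphically to the complex $c_0r$-neighborhood of the cylinder, with values within $r/2$ of $W$, and with $D\Psi$ and its inverse still bounded. We take $c_0\le\min(1/2,\beta/4)$ for every tube.

In the coordinates $\zeta=(t,u)$, each $\partial/\partial x_i$ is then a vector field with bounded holomorphic coefficients. Cauchy's inequality on $m$ nested balls gives, for derivatives with respect to $x$,

$$|\partial^m w(\zeta)|\le C^m m!\,\delta^{-m}\sup_{|\zeta'-\zeta|<\delta}|w(\zeta')|.\tag{2}$$

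Convolution with $G$ is the operator $e^{2\tau\Delta}$, where $\tau=\sigma^2/4$. A density $p$ therefore produces no error if

$$e^{2\tau\Delta}(qp)=q\,e^{2\tau\Delta}p.\tag{3}$$

We first solve (3) in formal powers of $\tau$.

**LEMMA 2:** Let $q$ be $r$-admissible, fix a tube, and let $\chi(u)$ be entire and real for real $u$. There are real analytic functions $p_k$ on the tube such that $p=\sum_k\tau^kp_k$ satisfies (3) formally, and $p_0=\chi(u)J$ with $c\le J\le C$. At each point $\Psi(t,u_0)$ of the tube, for every $0<\rho\le c_0r$,

$$|\partial^mp_k|\le C^{1+k+m}\,k!\,m!\,\rho^{-2k-m}\sup_{|u-u_0|\le\rho}|\chi(u)|.\tag{4}$$

The supremum is over complex $u$, and the constants do not depend on $\chi$.

**Proof:** Put $p=e^{-\tau\Delta}w$. Then (3) becomes

$$(e^{\tau\Delta}qe^{-\tau\Delta}-e^{-\tau\Delta}qe^{\tau\Delta})w=0.$$

By Leibniz's rule, $e^{\tau\Delta}qe^{-\tau\Delta}=\sum_j\tau^jL_j$, where

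$$L_jw(x)=\frac1{j!}(\Delta_y+2\nabla_y\cdot\nabla_x)^j[q(y)w(x)]\Big|_{y=x}.$$

The terms with even $j$ cancel, and $L_1=\partial_t+\Delta q$. We take $w=\sum_{k\text{ even}}\tau^kw_k$, where

$$(\partial_t+\Delta q)w_k=-\sum_{j=3,5,\dots,k+1}L_jw_{k+1-j},\tag{5}$$

with $w_0(0,u)=\chi(u)$ and $w_k(0,u)=0$ for $k>0$. These equations are solved by integration in $t$, using the factor $J=\exp(-\int_0^t\Delta q)$. Both $J$ and $1/J$ are bounded, and $w_0=\chi J$.

Let $j\ge3$. The operator $j!L_j$ is a sum of $(3n)^j$ terms $\partial^{2j-i}q\,\partial^iw$ with $i\le j$. Cauchy's inequality for the second derivatives of $q$ gives $|\partial^{2j-i}q|\le C^j(2j-i)!\,\rho^{2-2j+i}$. Also $(2j-i)!\,i!\le4^jj!^2$. Hence (2) gives, for $\delta\le\rho$,

$$|L_jw(\zeta)|\le C^jj!\,\rho^{2-j}\delta^{-j}\sup_{|\zeta'-\zeta|<\delta}|w(\zeta')|.\tag{6}$$

Normalize the supremum in (4) to be $1$. Put $t_1=t_0+\beta$ and

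$$d(t,u)=\rho\,(1-|\operatorname{Re}t|/t_1)-|\operatorname{Im}t|-|u-u_0|.$$

This function has Lipschitz constant at most $2$. We claim that, for suitable constants $C_0$ and $B$,

$$|w_k|\le C_0B^kk!\,(\rho d)^{-k}\qquad\text{wherever } d>0.\tag{7}$$

This is clear for $k=0$. For the induction step, put $l=k+1-j$ and use (6) with $\delta=jd/(2k+2)$. On the ball in (6), the function $d$ exceeds $l/(k+1)$ times its value at the center. Moreover,

$$\Big(\frac{k+1}{l}\Big)^l\le e^j,\qquad j!\,l!\,\Big(\frac{k+1}{j}\Big)^j\le(k+1)!,$$

where the first left-hand side is read as $1$ if $l=0$. It follows that

$$|L_jw_l|\le C_0C^jB^{k+1-j}(k+1)!\,\rho^{1-k}d^{-k-1}.$$

Along the segment from $(0,u)$ to $(t,u)$, the function $d$ decreases by at least $\rho/t_1$ per unit length. The integral of $d^{-k-1}$ over this segment is thus at most $t_1d(t,u)^{-k}/(\rho k)$. Now (5) gives

$$|w_k|\le C_0B^kk!\,(\rho d)^{-k}\cdot C\sum_{j\ge3}C^jB^{1-j}.$$

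This proves (7) when $B$ is large.

For real $|t|\le t_0$, we have $d\ge c\rho$ on a ball of radius $c\rho$ about $(t,u_0)$. On this ball, $|w_l|\le C^{l+1}l!\,\rho^{-2l}$. Finally,

$$p_k=\sum_{i+l=k}\frac{(-\Delta)^iw_l}{i!},$$

where $w_l=0$ for odd $l$. Estimate (4) follows from (2) and $(2i+m)!\le3^{2i+m}i!^2m!$. Q.E.D.

Let $B_x$ be the real open ball of radius $c_1r$ about $x\in U$. By properties 1) and 2), we can choose $c_1$ so small that $B_x\subset V$, and that $B_x$ lies in a tube whenever it meets the part $|u|<3\beta$ of that tube.

We will use Taylor's formula in the following form. Suppose that $|F|\le1$ on $R^n$ and that $|\partial^iF|\le i!(C/r)^i$ on $B_x$ for all $i$. If $Q$ is the Taylor polynomial of $F$ at $x$ of degree $m-1$, then

$$|F(y)-Q(y)|\le(C'|y-x|/r)^m\qquad\text{for all } y\in R^n.\tag{8}$$

Inside $B_x$ this is the usual remainder estimate. Outside $B_x$ it follows by bounding $F$ and each term of $Q$ separately.

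**LEMMA 3:** There are constants $\alpha,\theta_0,C>0$ with the following property. Let $q$ be $r$-admissible, let $M\ge1$ be an integer, and let $\sigma=\theta r/\sqrt M$ with $0<\theta\le\theta_0$. Then there is a measurable $p:R^n\to[\alpha,1/2]$ such that

$$\Big|\int_{B_x}(q(y)-q(x))\,G(y-x)\,p(y)\,dy\Big|\le Ce^{-M}\qquad\text{for all }x\in U.\tag{9}$$

**Proof:** Fix a tube, and put $\rho_0=c_0r$ and $\lambda=\sqrt M/\rho_0$. Then $\tau\lambda^2\le C\theta^2$. Let $\chi$ be the indicator of $\{|u|\le2\beta\}$ convolved with the Gaussian density of covariance $\lambda^{-2}I$. For real $u,v$,

$$0<\chi(u)\le1,\qquad|\chi(u+iv)|\le e^{\lambda^2|v|^2/2}\chi(u).$$

Also $\chi(u)\ge c$ for $|u|\le\beta$, and $\chi(u)\le Ce^{-\lambda^2(|u|-2\beta)^2/4}$ for $|u|\ge2\beta$.

Define $P=\sum_{k<M}\tau^kp_k$ on the tube and $P=0$ elsewhere. For $1\le k<M$, take $\rho=\sqrt k/\lambda$ in (4). This gives $|\tau^kp_k|\le C(C\theta^2)^k$, so on the tube

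$$|P-p_0|\le C\theta^2.\tag{10}$$

Taking $\rho=\rho_0$ instead gives, for all $k<M$,

$$|\partial^m(\tau^kp_k)|\le Ce^{M/2}(C\theta^2)^k\,m!\,(C/r)^m.\tag{11}$$

Where $|u|\ge3\beta$, the factor $e^{M/2}$ in (11) can be replaced by $Ce^{M/2-9M/4}$, because $\beta\ge4\rho_0$. Hence $|P|\le Ce^{-M}$ there. This proves (9) for $P$ unless $B_x$ lies in the tube.

Suppose that $B_x$ lies in the tube, and let $F_k=(q-q(x))\tau^kp_k1_{B_x}$. By Leibniz's rule, $F_k$ also obeys (11) on $B_x$. Apply (8) with $m=2(M-k)$, and use $\int|y|^{2l}G\le(Cl\sigma^2)^l$. We obtain

$$\int F_k(y)G(y-x)\,dy=\sum_{i<M-k}\frac{(2\tau)^i}{i!}\Delta^iF_k(x)+O\big(e^{M/2}(C\theta^2)^M\big).$$

Sum over $k<M$. The main terms add up to the part of degree less than $M$ of the formal series $e^{2\tau\Delta}(qp)-qe^{2\tau\Delta}p$ of Lemma 2, which is zero. The errors add up to $O(e^{-M})$ if $\theta_0$ is small. Thus $P$ satisfies (9) in every case.

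Now add the functions $P$ of all the tubes. Each $p_0$ is nonnegative, and is at least $c$ on its core. The cores cover $V$, so by (10) the sum lies between two positive constants on $V$ when $\theta_0$ is small. Multiply the sum by a constant so that it is at most $1/2$ on $V$, and set $p=1/2$ outside $V$. Q.E.D.

## 4 SELECTION OF THE FUZZY RULES

The controller (1) has no rule weights, so we must replace $p$ by a set of grid points. The *spectrum* of a function means the support of its Fourier transform.

**LEMMA 4:** For each $0<\alpha\le1/2$ there are $\omega\in(0,1)$ and $C>0$ with the following property. Let $p:R^n\to[\alpha,1-\alpha]$ be measurable, let $h>0$, and let $\Lambda\ge2$ be an integer. Then there is a set $S'\subset hZ^n$ such that

$$\Big|h^n\sum_{y\in S'}F(y)-\int pF\Big|\le Ce^{-\Lambda^n}\|F\|_{L^1}\tag{12}$$

for every Schwartz function $F$ with spectrum in $|\xi|\le\omega/(\Lambda h)$.

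**Proof:** By scaling we may take $h=1$.

*Step 1: Interpolation with norm close to one.* Let $K_a\ge0$ be the Fejér kernel whose Fourier transform is $(1-|\xi|/a)_+$. For a small $\mu>0$, put $\mu'=\mu/(1+\mu)$ and $\varphi=(1+\mu)K_1-\mu K_{\mu'}$. The transform of $\varphi$ equals $1$ on $[-\mu',\mu']$ and vanishes outside $[-1,1]$. Poisson's formula gives

$$\sum_{m\in Z}|\varphi(u-m)|\le1+2\mu,\qquad\sum_{m\in Z}\varphi(u-m)e^{i\xi m}=e^{i\xi u}\quad(|\xi|\le\mu').\tag{13}$$

We take $\omega\le\mu'/2$. Then $F(y)=\sum_kF(k)\prod_i\varphi(y_i-k_i)$, and so

$$\int pF=\sum_k\bar p_kF(k),\qquad\bar p_k=\int p(y)\prod_i\varphi(y_i-k_i)\,dy.$$

Since $|\bar p_k-\frac12|\le(\frac12-\alpha)(1+2\mu)^n$, we have $\bar p_k\in[\alpha/2,1-\alpha/2]$ for small $\mu$.

*Step 2: Tilted layers.* Let $\mathbf e_i$ be the coordinate vectors. Define

$$t(k)=k_1+\Lambda k_2+\dots+\Lambda^{n-1}k_n,\qquad\mathbf v=\Lambda^{1-n}\mathbf e_n,\qquad\mathbf v_i=\Lambda\mathbf e_i-\mathbf e_{i+1}\quad(i<n).$$

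The $\mathbf v_i$ span the hyperplane $t=0$, and $t(\mathbf v)=t(\mathbf e_1)=1$. For an integer $\nu$ we can therefore write $\nu\mathbf v=\nu\mathbf e_1+\sum_iu_i\mathbf v_i$ with real $u_i$. On the spectrum of $F$ we have $|\xi\cdot\mathbf v_i|\le\mu'$, so (13) gives

$$F(x+\nu\mathbf v)=\sum_{m\in Z^{n-1}}\prod_i\varphi(u_i-m_i)\;F\Big(x+\nu\mathbf e_1+\sum_im_i\mathbf v_i\Big).\tag{14}$$

Every shift on the right is an integer vector in the layer $t=\nu$. The absolute values of the coefficients add up to at most $(1+2\mu)^{n-1}$.

*Step 3: Extrapolation between layers.* Put $K=\Lambda^n$. Following [7], take the nodes $\nu_j=1+Dj^2$, $0\le j<K$, where $D$ is a large integer. The Lagrange coefficients for extrapolation to $0$ are $\ell_j=\prod_{i\ne j}\nu_i/(\nu_i-\nu_j)$. For $j\ge1$, the product formula for the sine gives $\prod_{i\ge1,\,i\neq j}i^2/|i^2-j^2|=2$, and the factors with $i>j$ exceed $1$. Hence

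$$|\ell_0|\le e^{2/D},\qquad|\ell_j|\le\frac{2e^{2/D}}{Dj^2}\quad(j\ge1).$$

Choose $\mu$ small and $D$ large, depending only on $\alpha$ and $n$. By (14) there are real coefficients $a_l$, $l\in Z^n$, independent of $F$ and supported in $t(l)\ge1$, such that

$$\sum_l|a_l|\le1+\alpha,\qquad\sum_la_lF(x+l)=\sum_j\ell_jF(x+\nu_j\mathbf v).$$

Put $H(x)=F(x)-\sum_la_lF(x+l)$. By the integral form of the Lagrange remainder, $H$ equals $\pm(\prod_j\nu_j)/K!$ times an average of translates of $(\mathbf v\cdot\nabla)^KF$. We have $\prod_j\nu_j\le D^KK!^2$, and $|\xi\cdot\mathbf v|\le\omega/K$ on the spectrum. If $\omega\le1/(eD)$, Bernstein's inequality gives

$$\|H\|_{L^1}\le(D\omega)^K\|F\|_{L^1}\le e^{-K}\|F\|_{L^1}.$$

The function $H$ is reproduced by convolution with a fixed Schwartz function, so $\sum_k|H(k)|\le C\|H\|_{L^1}$.

*Step 4: Rounding.* We seek $b_k\in\{0,1\}$ and $|\epsilon_k|\le1/2$ such that

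$$b_k+\epsilon_k=\bar p_k+\sum_la_l\epsilon_{k-l}.\tag{15}$$

The right side involves $\epsilon$ only in earlier layers, and it lies in $[-1/2,3/2]$. We can therefore proceed layer by layer, rounding to the nearer of $0$ and $1$. Start with $\epsilon_k=0$ for $t(k)<-j$, and let $j\to\infty$ along a pointwise convergent subsequence. This solves (15) on all of $Z^n$.

By (15), $\sum_k(\bar p_k-b_k)F(k)=\sum_k\epsilon_kH(k)$. Hence $S'=\{k:b_k=1\}$ satisfies (12). Q.E.D.

**LEMMA 5:** There are constants $\theta,c_2,M_0,C>0$ with the following property. Let $q$ be $r$-admissible, let $M\ge M_0$ be an integer, and suppose that

$$h\le c_2\,r\,M^{-1-1/n}.\tag{16}$$

Then, for $\sigma=\theta r/\sqrt M$, there is an $S\subset X_h\cap V$ such that $|T_{S,\sigma}q-q|\le Ce^{-M}$ on $U$.

**Proof:** Take $p$ from Lemma 3, and take $S'$ from Lemma 4 with $\Lambda=\lceil M^{1/n}\rceil$. Let $S=S'\cap V$. We fix $\theta$ below, and then choose $c_2$ so that (16) implies $4\sqrt M/\sigma\le\omega/(\Lambda h)$. In particular, $h\le\sigma$.

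Fix $x\in U$ and write $y=x+\sigma z$. For $i\le M$ we have $|z|^i\le M^{i/2}e^{|z|^2/4}$. Hence, for any given constant $C$ and small enough $\theta$,

$$(C|y-x|/r)^i\le e^{-i}e^{|z|^2/4}\qquad(0\le i\le M).\tag{17}$$

Let $Q$ be either the constant $1$ or the Taylor polynomial of $q-q(x)$ at $x$ of degree $M-1$. By Cauchy's inequality and (17), the entire function $\Phi(z)=\sigma^nQ(x+\sigma z)G(\sigma z)$ satisfies

$$|\Phi(a+ib)|\le Ce^{-|a|^2/4+3|b|^2/4}.$$

A shift of the contour shows that $\hat\Phi$ and its derivatives up to order $n+1$ are $O(e^{-|\xi|^2/4})$.

Split $\Phi$ by a smooth frequency cutoff between $|\xi|=3\sqrt M$ and $|\xi|=4\sqrt M$. The high-frequency part is $O(e^{-M}(1+|z|)^{-n-1})$ for real $z$. Since $h\le\sigma$, it contributes $O(e^{-M})$ to both the sum and the integral below. The low-frequency part has bounded $L^1$ norm, and Lemma 4 applies to it after rescaling. Thus

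$$h^n\sum_{y\in S'}Q(y)G(y-x)=\int Q(y)G(y-x)p(y)\,dy+O(e^{-M}).\tag{18}$$

First let $Q$ be the Taylor polynomial. By (8) and (17) with $m=i=M$, we may replace $Q$ by $(q-q(x))1_V$ on the left and by $(q-q(x))1_{B_x}$ on the right, at a cost of $O(e^{-M})$. Then (9) gives

$$h^n\sum_{y\in S}(q(y)-q(x))G(y-x)=O(e^{-M}).$$

Next let $Q=1$, and replace it by $1_V$ on the left in the same way. This gives $h^n\sum_{y\in S}G(y-x)\ge\alpha-Ce^{-M}\ge\alpha/2$ for large $M_0$. Dividing the two estimates completes the proof. Q.E.D.

These lemmas give our main result.

**THEOREM 1:** Suppose that $\nabla g\ne0$ on $U$. The following bounds hold for all sufficiently small $h$.

(a) If $g$ is of class $C^s$ on $\Omega$ with $s>2$, then

$$E_h(g)\le C\,(\log N/N)^{s/n}.$$

(b) If $g$ is real analytic on $\Omega$, then

$$E_h(g)\le C\exp(-cN^{1/(n+1)}).$$

The bounds hold uniformly for all real laws $g+\psi$ with $\psi$ sufficiently small. In (a), $\psi$ is measured in $C^s(R^n)$. In (b), $\psi$ is holomorphic on a fixed complex neighborhood of $\bar\Omega$ and is measured in the sup-norm there.

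**Proof:** Since (1) is an average, Lemma 5 gives

$$E_h(g)\le2\sup_V|g-q|+Ce^{-M}.\tag{19}$$

For (b), the function $q=g$ is $r$-admissible for some fixed $r$ and $A$. The largest $M$ allowed by (16) is of order $h^{-n/(n+1)}$, which is of order $N^{1/(n+1)}$.

For (a), multiply $g$ by a smooth cutoff which is supported in $\Omega$ and equals $1$ near $W$. Take a Littlewood–Paley decomposition $\sum_{j\ge0}g_j$ of the product. Each $g_j$ is real, has spectrum in $|\xi|\le2^{j+1}$, and is $O(2^{-js})$. Bernstein's inequalities give

$$|\partial^mg_j(x+iy)|\le C\,2^{j(2-s)}\exp(2^{j+1}|y|)\qquad(m\le2).$$

Let $q=\sum_{j\le k}g_j$ and $r=\delta k2^{-k}$, where $0<2\delta<(s-2)\log2$. For $j\le k$ we have $2^{j+1}r\le2\delta(j+1)$. Hence the derivatives of $q$ of order at most two are bounded for $|y|\le r$, independently of $k$. Also, $\sup_W|q-g|\le C2^{-ks}$, and $q\to g$ in $C^2(W)$. Thus $q$ is $r$-admissible for large $k$.

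Take $M=\lceil sk\rceil$. Condition (16) holds if $2^kk^{1/n}\le c/h$, and the largest such $k$ satisfies $2^{-k}\le C(\log N/N)^{1/n}$. Now (19) proves (a).

For small $\psi$, the same constructions applied to $g+\psi$ give admissible functions with a common bound $A$. This proves the uniformity. Q.E.D.

Three comments help to interpret the theorem.

1) *The gradient condition cannot be dropped.* Let $g(x)=|x|^2$, with $0$ in the interior of $U$, and suppose that some pruned FLC has error $\varepsilon\le h^2/400$. Then $0\in S$. Divide the numerator and denominator of (1) by $G(x)$. The numerator becomes
$$a(x)=\sum_{y\in S}|y|^2e^{(2x\cdot y-|y|^2)/2\sigma^2},$$
and the denominator lies between $1$ and $1+a(x)/h^2$. Hence $Tg\le a\le2Tg$ wherever $Tg\le h^2/2$. The Cauchy–Schwarz inequality gives $a(x)^2\le a(0)a(2x)$. At $|x|=h/4$ this implies $(h^2/16-\varepsilon)^2\le4\varepsilon(h^2/4+\varepsilon)$, which is false. Thus $E_h(g)\ge h^2/400$.

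2) *One proportional term removes the obstruction.* For any law of class $C^s$, the function $g+\kappa x_1$ has no critical point on $U$ when $\kappa$ is large. A pruned FLC for this function, in parallel with the term $-\kappa x_1$, approximates $g$ at the rates of Theorem 1.

3) *Most of the rules may be deleted.* We may multiply $p$ by any fixed number in $(0,1)$, which changes only the constants. For $Q=1$, equation (18) holds at every $x\in R^n$. Integrating it over $\Omega$ gives $|S|\le(\sup p+o(1))N$. The rates of Theorem 1 therefore remain valid if, for example, at most one percent of the rules may be kept.

## 5 ANALYSIS OF THE BEST POSSIBLE ACCURACY

We now show that the exponents in Theorem 1 cannot be improved, even for laws close to the linear law $x_1$. Let $\operatorname{Cov}_x$ and $\operatorname{Var}_x$ refer to the probability weights which (1) places on $S$ at the input $x$.

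**THEOREM 2:** Let $U$ have nonempty interior, and let $\delta>0$. For every sufficiently small $h$, the following statements hold.

(a) Given $s>2$, there is a $g$ with $\|g-x_1\|_{C^s(R^n)}\le\delta$ and $E_h(g)\ge cN^{-s/n}$.

(b) Given a bounded complex neighborhood $\mathcal D$ of $\bar\Omega$, there is an entire $g$, real on $R^n$, with $|g-x_1|\le\delta$ on $\mathcal D$ and $E_h(g)\ge\exp(-CN^{1/(n+1)})$.

The law $g$ may depend on $h$, but the constants do not.

**Proof:** (a) Choose $2N$ disjoint balls of radius $ch$ in $U$ which contain no grid point, and call their centers $z_i$. For $I\subset\{1,\dots,2N\}$, form $g_I$ by adding to $x_1$ a smooth bump in each ball. The bump has value $c\delta h^s$ at $z_i$ if $i\in I$, and $-c\delta h^s$ otherwise. For small $c$, we have $\|g_I-x_1\|_{C^s}\le\delta$. Also $Tg_I=Tx_1$.

If some $T$ approximates $g_I$ with error less than $c\delta h^s$, then

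$$I=\{i:(Tx_1-x_1)(z_i)>0\}.$$

For fixed $S$ and $i$, the numerator of $(Tx_1-x_1)(z_i)$ is a sum of at most $N$ real exponentials in the variable $\sigma^{-2}$. It either vanishes identically or has fewer than $N$ zeros. Hence each $S$ produces at most $4N^2$ sets $I$ as $\sigma$ varies. Since $4N^22^N<2^{2N}$, some $I$ is never produced.

(b) We may assume that $\delta\le1/2$ and that $\mathcal D$ contains the complex $1$-neighborhood of $\Omega$. Every law under consideration then has $\partial g/\partial x_1\ge1/2$ on $\Omega$. Let $B$ be a closed ball in the interior of $U$, with center $x_0$.

*Step 1: A large family of laws.* Let $L=\lceil(2N)^{1/(n+1)}\rceil$. Consider the polynomials $Q$ of degree less than $L$ in each variable whose values on $\{0,1/L,\dots,(L-1)/L\}^n$ lie in $\{1,\dots,2^L\}$. There are $2^{L^{n+1}}\ge2^{2N}$ of them. Lagrange's formula gives $|Q(z)|\le(C(1+|z|))^{nL}$ for complex $z$. Put

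$$g_Q(x)=x_1+a\,e^{-L\,z\cdot z}Q(z),\qquad z=\Gamma(x-x_0).$$

For a large constant $\Gamma$, any two of these laws differ by at least $ae^{-nL}$ somewhere in $B$, while $|g_Q-x_1|\le ae^{-nL}/4$ on $R^n\setminus B$. Taking $a=\delta e^{-CL}$ ensures that $|g_Q-x_1|\le\delta$ on $\mathcal D$.

Let $\varepsilon=ae^{-(n+1)L}$, which tends to zero faster than every power of $1/N$. Suppose that every $g_Q$ has a pruned FLC with error less than $\varepsilon$. We will reach a contradiction, which proves (b).

*Step 2: Two laws share one operator.* Pairs of grid points have fewer than $N^2$ bisecting hyperplanes. By comparing volumes, $B$ contains a ball of radius $cN^{-2}$ at distance at least $cN^{-2}$ from all of them. On this ball a single point $y^*\in S$ is nearest. Since $h\ge c/N$, every other $y\in S$ satisfies $|x-y|^2-|x-y^*|^2\ge cN^{-3}$ there.

If $\sigma<N^{-2}$, then $Tg_Q$ is within $CNe^{-cN}$ of a constant on this ball. But $g_Q$ varies there by at least $cN^{-2}$. Hence $\sigma^{-2}\le N^4$.

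The derivative of $Tg(x)$ with respect to $\sigma^{-2}$ is $-\frac12\operatorname{Cov}_x(|y-x|^2,g(y))$, which is bounded. We may thus round $\sigma^{-2}$ up to a multiple of $\varepsilon$ and keep the error below $C\varepsilon$. This leaves at most $2^N\cdot2N^4/\varepsilon<2^{2N}$ operators. Consequently, one operator $T$ approximates two different members $g,\tilde g$ of the family, each within $C\varepsilon$.

*Step 3: A maximum principle.* The second derivatives of $Tg$ are $\sigma^{-4}$ times bounded third-order central moments, so they are $O(N^8)$. Comparing difference quotients of $Tg$ and $g$ with step $cN^{-8}$ gives, on $B$,

$$\frac14\le\frac{\partial Tg}{\partial x_1}=\sigma^{-2}\operatorname{Cov}_x(y_1,g(y)).$$

Hence $\operatorname{Var}_xg\ge cN^{-8}$ on $B$, and

$$T(g^2)-g^2=\operatorname{Var}_xg+(Tg)^2-g^2\ge cN^{-8}\qquad\text{on }B.$$

For a large constant $C'$, both functions $\phi=\pm(g-\tilde g)+C'\varepsilon N^8g^2$ therefore satisfy $T\phi>\phi$ on $B$. Since $T\phi$ is an average of values of $\phi$, the maximum of $\phi$ over $\bar\Omega$ is attained outside $B$. It follows that

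$$|g-\tilde g|\le\tfrac12ae^{-nL}+C\varepsilon N^8<ae^{-nL}\qquad\text{on }\Omega.$$

This contradicts Step 1. Q.E.D.

## 6 APPLICATION TO THE BALL AND BEAM SYSTEM

The control law approximated in [14] comes from [10]. For a constant set point $y_d$, it is the following function of the four state variables:

$$g(x)=\frac{k_0(x_1-y_d)+k_1x_2}{b\cos x_3}+(x_4^2-k_2)\tan x_3-k_3x_4.$$

Here $b>0$ is a physical constant. The $k_i$ are the coefficients of a monic Hurwitz polynomial, so $k_0>0$.

Let $\bar\Omega$ lie in the region $|x_3|<\pi/2$, and let $U\subset\Omega$ be a box. The law is analytic, and

$$\frac{\partial g}{\partial x_1}=\frac{k_0}{b}\sec x_3>0,\qquad\frac{\partial}{\partial x_1}\Delta g=\frac{k_0}{b}\,(2\sec^3x_3-\sec x_3)>0.$$

Thus $g$ has no critical point and is not harmonic on $U$. By Lemma 1, the complete grid rule base has error at least $cN^{-1/2}$ for every width below a fixed $\sigma_0$. By Theorem 1, a subset of the same rules has error at most $C\exp(-cN^{1/5})$, using a width which tends to zero with $h$.

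## 7 CONCLUSIONS

For exact grid data which cover a neighborhood of the input set, and for control laws with no critical point on that set, we have shown that: (1) deleting rules and choosing the common width gives error $O((\log N/N)^{s/n})$ for laws of class $C^s$, $s>2$; (2) it gives error $O(\exp(-cN^{1/(n+1)}))$ for analytic laws; and (3) neither exponent can be improved by rule deletion in the worst case. Every retained rule is still a correct statement about the law.

The bounds are asymptotic, and we have not estimated their constants. The selection of rules uses knowledge of $g$ beyond its grid values. We have not determined whether the logarithmic factor in Theorem 1(a) is necessary.
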